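# Nearly Tight Entrywise Error Bounds for Ranking with Semi-Random Adversaries That Correct Upsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley–Terry–Luce (BTL) ranking is known to withstand semi-random adversaries that choose extra pairs to compare. We study the classical, stronger adversary, which also sees the outcomes and may change them in favor of the better item. Suppose that $n$ items have evenly spread scores and that each pair is compared once with probability $p\ge 2/n$. We prove that, up to polylogarithmic factors, the minimax value of the largest rank error, divided by $n$, is
$$\min_{t\ge1}\left(\frac{n}{(np)^{t+2/3}}\right)^{1/(3\cdot2^t-2)}.$$
The usual rate $(np)^{-1/2}$ is therefore unattainable. The rate is $n^{-1/6}$ on the complete graph, its exponent has infinitely many phase transitions, and the threshold for consistency is $np=n^{(1+o(1))/\log_2\log n}$. The lower bound only reverses upsets, while the upper bound also tolerates boosted sampling. The optimal estimator is not efficient. For adversaries that only reverse or delete upsets, we give a polynomial-time algorithm that attains the consistency threshold and is nearly optimal on the complete graph.

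## 1 Introduction

Ranking from pairwise comparisons is used to order players, products and language models. In the BTL model [1], item $i$ has a score $\alpha_i>0$ and beats item $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. Tasks such as top-$K$ selection require every item to be placed accurately, so the relevant loss is entrywise. When pairs are sampled uniformly with probability $p$ and the scores have bounded dynamic range, the spectral method and the regularized maximum likelihood estimator (MLE) attain the optimal entrywise rate $\sqrt{\log n/(np)}$ [2].

Semi-random models test whether such a guarantee survives changes that ought to help. Lee, Makur and Singh [3], whose work is our starting point, analyze spectral ranking when an adversary raises the sampling probabilities. Their results and those of [4, 5] show that extra comparisons cost at most logarithmic factors. In all these works, however, every recorded outcome is an unaltered BTL sample.

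The adversaries of Blum and Spencer [6] and Feige and Kilian [7] can also strengthen the signal after seeing the data. In ranking, this means removing *upsets*, which are comparisons won by the worse item. Data of this kind arise when a curator reviews some of the records and repairs or discards the wrong ones. *We determine how accurately every item can be ranked against such an adversary.* Although each change favors the true ranking, the optimal rate deteriorates polynomially.

### 1.1 Contributions

All results assume evenly spread scores (Definition 1) and one comparison per sampled pair.

- We find the minimax entrywise rank error up to polylogarithmic factors, for every $p\ge2/n$.
  - The upper bound (Theorem 1) allows both added comparisons and corrected outcomes. Its estimator uses exhaustive search.
  - The lower bound (Theorem 2) uses only reversals of upsets.
- We locate the consistency threshold, including the constant in its exponent (Corollary 1).
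- For adversaries that only reverse or delete upsets, we give a polynomial-time algorithm that attains this threshold (Theorem 3). It is nearly optimal on the complete graph and at every phase transition.

### 1.2 Related Work

Yang, Chen, Orecchia and Ma [4] introduced monotone sampling adversaries for BTL estimation and countered them with a reweighted MLE. The spectral method is treated in [3]. Yang and Ma [5] showed that the unweighted estimators are nearly optimal, even when the added pairs depend on the initial outcomes.

Helpful reversals have been studied for noisy sorting, where the better item wins with a fixed margin [8, 9]. The closest result is that of Mao, Weed and Rigollet [9], who observe that reversals do not change the minimax Kendall tau rate in that model. Our loss is entrywise, and BTL margins vanish between nearby items. The lower bound uses both features. Moitra, Perry and Wein [10] showed that helpful changes can move an information-theoretic threshold in community detection, and [11] studies monotone adversaries in classification.

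Our upper bound compares any two candidates that pass a family of tests, a standard strategy in robust statistics (see, e.g., [12]). The efficient algorithm uses a convex relaxation of order matrices in the spirit of [13], and it narrows the candidates in stages, as in [9].

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $d=np$. We assume that $2\le d\le n$ and that $n$ is sufficiently large. Logarithms are natural unless a base is shown. A *dyadic* number is an integer power of two. The letter $C$ denotes absolute constants that may change between lines.

## 2 Problem Formulation

### 2.1 Bradley–Terry–Luce Model

An unknown permutation $r$ assigns rank $r_i$ to item $i$, and larger is better. A comparison of $i$ with $j$ has outcome $+1$ if $i$ wins and $-1$ otherwise. Its mean is $\mu_{ij}=\mu(r_i,r_j)=-\mu_{ji}$. In the BTL model, $\mu_{ij}=(\alpha_i-\alpha_j)/(\alpha_i+\alpha_j)$.

**Definition 1** (Evenly Spread Model). Fix $0<\gamma\le1\le\kappa$. The model is *evenly spread* if, for all ranks $a>b$,
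$$0\le\mu(a,b)\le\kappa\,\frac{\max\{a-b,\sqrt n\}}{n},\qquad\text{and}\qquad \mu(a,b)\ge\gamma\,\frac{a-b}{n}\ \text{ if } a-b\ge\sqrt n .$$

The basic example is the BTL model with $\alpha_i=e^{r_i/n}$. Any BTL or Thurstone model whose consecutive utilities differ by $\Theta(1/n)$ also qualifies.

### 2.2 Semi-Random Observation Model

The adversary knows $r$ and $\mu$ and may randomize. The data are generated in three steps.

1. A graph $\mathcal G_0\sim G(n,p)$ is drawn. The adversary sees it and chooses a simple graph $\mathcal G\supseteq\mathcal G_0$.
2. Each edge of $\mathcal G$ receives an independent outcome $Y^0_{ij}=-Y^0_{ji}$ with mean $\mu_{ij}$. All other entries of $Y^0$ are zero.
3. The adversary sees $Y^0$ and chooses an antisymmetric $Y\in\{-1,0,1\}^{n\times n}$ such that
$$Y_{ij}\ge Y^0_{ij}\quad\text{whenever } r_i>r_j. \tag{1}$$

Step 1 is the adversary of [4]. By monotone coupling, it includes the adversary of [3]. Step 3 can reverse upsets, delete them, and insert comparisons won by the better item.

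### 2.3 Entrywise Rank Estimation

An estimator sees only $Y$ and returns a permutation $\hat r$. Its loss is
$$\operatorname{err}(\hat r)=\frac1n\max_i|\hat r_i-r_i|.$$
Our estimators know $p$ and $\gamma$, but not $\mu$. Set $L=\lceil C_0\gamma^{-2}\log n\rceil$ for a large absolute constant $C_0$, and define
$$\varepsilon_t=\left(\frac{n}{d^{\,t+2/3}}\right)^{1/(3\cdot2^t-2)},\qquad \varepsilon_*=\min_{t\in\{1,2,\dots\}}\varepsilon_t<1. \tag{2}$$

## 3 Main Results on the Minimax Error

### 3.1 Entrywise Error Bounds

**Theorem 1** (Upper Bound). *There is an estimator such that, for every evenly spread model, every ranking and every adversary of Section 2.2,*
$$\operatorname{err}(\hat r)\le 2L^4\varepsilon_*$$
*with probability at least $1-n^{-5}$.*

**Theorem 2** (Lower Bound). *Fix an evenly spread model, known to the estimator. In each case below, there are a prior on $r$ and an adversary that keeps $\mathcal G=\mathcal G_0$ and only reverses upsets, such that every estimator satisfies the stated bound with probability at least $1/3$.*

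*(a) If $n\ge n_0(\kappa)$, then $\operatorname{err}(\hat r)\ge c(\kappa)\,\varepsilon_*/\log n$.*

*(b) If $\eta\in(0,1)$, $n\ge n_0(\kappa,\eta)$ and $d\le n^{(1-\eta)/\log_2\log n}$, then $\operatorname{err}(\hat r)\ge c(\kappa,\eta)$.*

*Here $c(\kappa)$ and $c(\kappa,\eta)$ are positive.*

The theorems are proved in Appendices A and B. For $d=n^a$, the first three regimes are as follows.

| Range of $a$ | $\varepsilon_*$ |
|---|---|
| $[6/11,\,1]$ | $n^{-(8a-3)/30}$ |
| $[4/11,\,6/11]$ | $n^{-(11a-3)/66}$ |
| $[24/89,\,4/11]$ | $n^{-(14a-3)/138}$ |

Consider a round robin with $\alpha_i=e^{r_i/n}$. Without the adversary, every item can be placed within $O(\sqrt{n\log n})$ positions. After helpful corrections, the best possible guarantee is $n^{5/6}$ positions, up to logarithmic factors.

### 3.2 The Consistency Threshold

**Corollary 1** (Consistency Threshold). *Fix $\gamma,\kappa$ and $\eta\in(0,1)$. For evenly spread models and the adversary of Section 2.2, vanishing entrywise error is achievable if $np\ge n^{(1+\eta)/\log_2\log n}$. It is impossible if $np\le n^{(1-\eta)/\log_2\log n}$.*

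*Proof.* The second claim is Theorem 2(b). For the first, take $t=\lceil\log n/\log d\rceil$. Then $2^t\le2(\log n)^{1/(1+\eta)}$, so
$$\varepsilon_*\le d^{-2/(9\cdot2^t)}\le\exp\left(-\frac{(\log n)^{\eta/(1+\eta)}}{9\log_2\log n}\right).$$
This is eventually smaller than every power of $1/\log n$, and Theorem 1 applies. ∎

## 4 Main Results on Efficient Ranking

Write $b_t=d^{-1/(3\cdot2^t)}$ for $t\ge0$.

**Theorem 3** (Polynomial-Time Bound). *Suppose that the model is evenly spread, that $\mathcal G=\mathcal G_0$, and that the adversary only reverses or deletes upsets. Let $t$ be the least positive integer with $\varepsilon_t\le b_t$. A polynomial-time algorithm achieves*
$$\operatorname{err}(\hat r)\le12L^3b_t$$
*with probability at least $1-n^{-5}$. Moreover, $b_t\le\sqrt{\varepsilon_*}$, and $b_t=\varepsilon_*$ whenever $\varepsilon_t=b_t$.*

Theorem 3 is proved in Appendix C. The equality $\varepsilon_t=b_t$ holds at $d=n,\ n^{6/11},\ n^{4/11}$, and at each later transition. The bound $b_t\le\sqrt{\varepsilon_*}$ and the proof of Corollary 1 show that the algorithm attains the consistency threshold.

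## 5 Proof Sketches

We measure positions in $[0,1]$ and ignore logarithmic factors.

**Lower bound.** An item has about $ds$ opponents within distance $s$, and these comparisons have margins of order $s$. The evidence that locates it at scale $s$ is therefore a surplus of about $ds^2$ correct outcomes. The adversary cannot destroy this surplus, but it can move it. It shifts the *apparent* positions of the opponents by about $s^2$, in directions that depend on who won. The surplus then lies outside the window, where all outcomes are corrected anyway, and the outcomes inside the window look like fair coins.

To shift the opponents, the adversary must hide them at scale $s^2$. That requires hiding their opponents at scale $s^4$, and so on. The recursion ends at scale $d^{-1/3}$, where all items can be hidden at once. Fitting this construction into $n$ items gives (2).

**Upper bound.** We reverse this argument. If two rankings both fit the data and disagree at scale $s$, then they must disagree on many more items at scales $s^2$ and above. Iterating shows that a disagreement larger than $\varepsilon_*$ would need more items than are available.

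## 6 Conclusion

The robustness of BTL ranking to extra comparisons does not extend to corrected outcomes. For evenly spread scores, (2) gives the resulting rate up to polylogarithmic factors. It remains open whether this rate can be attained in polynomial time at every density, and what the exact logarithmic factors are.

## A Proof of Theorem 1

Identify a candidate ranking with its vector $x$ of ranks divided by $n$. Call $x$ *plausible* if it passes the following tests.

**(T1)** Let $s\ge d^{-1/3}$. If $|P|=|V|\ge L/(ps^2)$ and $x_i-x_j\ge s$ for all $i\in P$ and $j\in V$, then $\sum_{i\in P,j\in V}Y_{ij}>0$.

**(T2)** Let $s$ be dyadic with $ds^3\ge L^2$. Let $z\in s\mathbb Z\cap[2s,1-2s]$, let $\sigma\in\{\pm1\}$, and let $P\subseteq\{i:\sigma(x_i-z)\ge2s\}$ be nonempty. For $\tau\in[0,1]^n$, define the *cost*
$$Q=\sum_{j:\ |x_j-z|\le s,\ \tau_j>s/L}\tau_j^2 .$$
If $L^2Q\le\min\{ns,\ |P|ds^3\}$, then
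$$\sigma\sum_{i\in P}\sum_{j}Y_{ij}(1-\tau_j)e^{-L|x_j-z|/s}>0. \tag{3}$$

The estimator returns any plausible ranking, or an arbitrary ranking if none is plausible.

**Lemma 1.** *The true ranking is plausible with probability at least $1-n^{-5}$.*

Let $x$ and $\hat x$ be plausible. The *segment* of item $j$ is the closed interval between $x_j$ and $\hat x_j$, and $e_j$ is its length. For dyadic $\delta$, let $H(\delta)$ be the largest number of segments with lengths in $(\delta,2\delta]$ that share a point. For real $\delta\ge0$, define
$$\Psi(\delta)=\max\{\delta'H(\delta'):\ \delta'\ge\delta \text{ dyadic}\}.$$

**Lemma 2.** *Let $M=L^4$. Then $\Psi(0)\le5L^2nd^{-2/3}$, and*
$$\Psi(Mu)\le\frac{\Psi(Mu^2)}{du^3}\qquad\text{for all }0<u\le1. \tag{4}$$

Choose $t$ with $\varepsilon_t=\varepsilon_*$. Applying (4) $t$ times, starting from $u=\varepsilon_t$, gives
$$\Psi(M\varepsilon_t)\le5L^2\,n\,d^{-t-2/3}\,\varepsilon_t^{-3(2^t-1)}=5L^2\varepsilon_t<M\varepsilon_t .$$
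Since $H$ is integer valued, $\Psi(\delta)$ is either zero or at least $\delta$. Hence $\Psi(M\varepsilon_t)=0$, and every $e_j$ is at most $2M\varepsilon_t$. Together with Lemma 1, this proves the theorem. ∎

### A.1 Proof of Lemma 1

Let $x=r/n$. Both tests have $ns\ge\sqrt n$, so pairs at distance at least $s$ have margin at least $\gamma s$.

**Test (T1).** Fix sets $P,V$ of size $m$ as in the test. By the Chernoff bound, $\mathcal G_0$ has at least $pm^2/2\ge Lm/(2s^2)$ edges between them, except with probability $e^{-Lm/8}$. Given any $\mathcal G$ with at least this many edges, Hoeffding's inequality shows that $\sum_{P\times V}Y^0_{ij}>0$, except with probability $e^{-\gamma^2Lm/4}$. By (1), the same then holds for $Y$. A union bound over $m$ and the at most $n^{2m}$ choices of sets completes this case.

**Test (T2).** By symmetry, take $\sigma=1$. Put
$$\theta=\gamma s,\qquad W=\{j:|x_j-z|\le s\},\qquad \psi_j=e^{-L|x_j-z|/s}.$$
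For $j\in W$, let $k_j$ be the number of edges of $\mathcal G$ between $j$ and $P$. Let $\xi_j$ be the sum of $Y^0_{ij}-\mu_{ij}$ over these edges. Set $Z_j=\xi_j/\sqrt{k_j}$, with $Z_j=0$ if $k_j=0$. Given $\mathcal G$, the $Z_j$ are independent and 1-sub-Gaussian.

We claim that, with probability at least $1-n^{-6}$, the following bounds hold for all $s,z,P$ and all $U\subseteq W$:
$$\sum_{j\in W\setminus U}\psi_j\left(\xi_j+\frac{\theta k_j}{4}\right)\ge-\frac{C(|P|+|U|)\log n}{\theta}, \tag{5}$$
$$\sum_{j\in W}(Z_j^2-4\log n)_+\le C|P|\log n, \tag{6}$$
$$\sum_{j\in W\setminus U}\psi_jk_j\ge\frac{|P|ds}{4eL}\qquad\text{if } L^2|U|\le4\min\{ns,|P|ds^3\}. \tag{7}$$

There are $O(n)$ choices of $(s,z)$, and at most $n^{|P|+|U|}$ choices of sets of given sizes. The claim therefore follows from a union bound and three tail estimates.

- For (5), take an exponential moment with parameter $\theta/2$ and use $\psi_j^2\le\psi_j$. The left side is below $-v$ with probability at most $e^{-\theta v/2}$.
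- For (6), the bound $\mathbb Ee^{Z_j^2/4}\le\sqrt2$ gives $\mathbb E\exp\big(\tfrac14\sum_j(Z_j^2-4\log n)_+\big)\le(1+\sqrt2/n)^n\le e^{\sqrt2}$.
- For (7), at least $ns/(2L)$ items of $W\setminus U$ lie within $s/L$ of $z$, and these have $\psi_j\ge1/e$. They have at least $|P|ds/(4L)$ edges to $P$ in $\mathcal G_0$, except with probability $e^{-|P|ds/(16L)}$. This suffices because $|P|+|U|\le5|P|ds/L^2$.

Now fix $\tau$ as in (T2) and let $U=\{j\in W:\tau_j>1/2\}$. Then $|U|\le4Q$. By (1), $\sum_{i\in P}Y_{ij}\ge\xi_j+\theta k_j$ for every $j\in W$.

For $j\in U$, we have $\xi_j+\theta k_j\ge-Z_j^2/(4\theta)\ge-\tau_j^2Z_j^2/\theta$. For $j\in W\setminus U$,
$$(1-\tau_j)(\xi_j+\theta k_j)\ge\left(\xi_j+\frac{\theta k_j}4\right)+\frac{\theta k_j}8+\left(\frac{\theta k_j}8-\tau_j|\xi_j|\right).$$
The last bracket is always at least $-2\tau_j^2Z_j^2/\theta$. It is nonnegative when $\tau_j\le s/L$, because $|\xi_j|\le2k_j$. Items outside $W$ contribute at most $n^2e^{-L}\le1$ in absolute value.

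Summing and using (5)–(7), the left side of (3) is at least
$$\frac{\gamma|P|ds^2}{32eL}-\frac{C(|P|+Q)\log n}{\gamma s}.$$
Since $|P|+Q\le2|P|ds^3/L^2$, this is positive when $C_0$ is large. ∎

### A.2 Proof of Lemma 2

Fix a dyadic $\delta$ with $H(\delta)>0$, and put $s=\delta/8$. A segment longer than $\delta$ through a given point contains $[z-2s,z+2s]$ for some $z\in s\mathbb Z$ within $3s$ of that point. There are at most seven such $z$, and a segment has two possible directions. After exchanging $x$ and $\hat x$ if necessary, we obtain $z$ and $P$ such that
$$|P|\ge H(\delta)/14,\qquad x_i\ge z+2s\ \text{ and }\ \hat x_i\le z-2s\quad\text{for all } i\in P .$$

**Bounding $\Psi(0)$.** If $\delta\le Ld^{-1/3}$, the trivial bound $H(\delta)\le4n\delta+1$ suffices. Otherwise, let
$$V=\{j:x_j\le z+s,\ \hat x_j\ge z-s\}.$$
Both vectors are rankings, so $|V|\ge2ns-1\ge\lceil L/(ps^2)\rceil$. The set $P$ lies at least $s$ above $V$ in $x$, and at least $s$ below $V$ in $\hat x$.

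If $|P|\ge L/(ps^2)$, we can apply (T1) in both rankings to the same subsets of $P$ and $V$. This contradicts the antisymmetry of $Y$. Hence $\delta H(\delta)\le896L/(p\delta)\le896\,nd^{-2/3}$, which proves the first claim.

**Proving (4).** Suppose that $\delta\ge Md^{-1/3}$. Consider the weights
$$\omega_j=\exp\big(-L\max\{|x_j-z|,|\hat x_j-z|\}/s\big).$$
Relative to either ranking, they have the form used in (3), with $\tau_j\le\min\{1,Le_j/s\}$. Only items with $e_j>s^2/L^2$ contribute to the cost. These fall into at most $1+\log_2n$ dyadic length classes $(\delta',2\delta']$, each with $\delta'\ge\delta^2/M$.

A contributing segment of class $\delta'$ contains a point of $\delta'\mathbb Z$ within $s+\delta'$ of $z$. There are thus at most $(2s/\delta'+3)H(\delta')$ such segments. Use $\tau_j\le2L\delta'/s$ when $\delta'\le s$, and $\tau_j\le1$ otherwise. In both cases, the class contributes at most $20L^2\delta'H(\delta')/s$. Both costs are therefore at most
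$$\bar Q=L^3\,\Psi(\delta^2/M)/s .$$

The bound on $\Psi(0)$ and the assumption on $\delta$ give $L^2\bar Q\le ns$. If also $L^2\bar Q\le|P|ds^3$, then (T2) would make $\sum_{i\in P}\sum_jY_{ij}\omega_j$ both positive and negative. Hence $|P|<L^2\bar Q/(ds^3)$, and
$$\delta H(\delta)\le\frac{14\cdot8^4L^5}{d\delta^3}\,\Psi(\delta^2/M)\le\frac{M^3}{d\delta^3}\,\Psi(\delta^2/M).$$
Maximizing over dyadic $\delta\ge Mu$ proves (4) when $du^3\ge1$. When $du^3<1$, (4) holds because $\Psi$ is nonincreasing. ∎

## B Proof of Theorem 2

We first define a reference law for the data. We then show that the adversary can produce this law from two different positions of item 1.

Fix $m\ge1$ and dyadic scales $s_0,\dots,s_m$ such that
$$n^{-1/4}\le s_0\le1/8,\qquad s_{j+1}\le s_j/8\quad(j<m),\qquad s_m\ge n^{-1/2}. \tag{8}$$
A *$j$-cell* is an interval $[ls_j,(l+1)s_j)$ with $l\in\mathbb Z$.

Draw $\mathcal G\sim G(n,p)$. Set $z_1=1/2$, and draw *apparent positions* $z_2,\dots,z_n$ independently and uniformly from $[0,1)$. Assign levels as follows.

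- Item 1 has level 0.
- The *zone* of an item of level $j$ consists of the five $j$-cells centered on the one containing its apparent position. Its *core* consists of the middle three.
- For $j=1,\dots,m-1$ in turn, an unassigned item receives level $j$ if its apparent position lies in the zone of a neighbor of level $j-1$.
- All remaining items receive level $m$.

Order the items by level and then by label. Write $\sigma_i=s_j$ if item $i$ has level $j$. Draw an independent fair sign $y_{ci}$ for each edge in which $i$ precedes $c$, and set
$$Y^*_{ci}=-Y^*_{ic}=\begin{cases}y_{ci},&\text{if }|z_c-z_i|\le\sigma_i/2,\\ \operatorname{sign}(z_c-z_i),&\text{otherwise.}\end{cases} \tag{9}$$
All other entries of $Y^*$ are zero. This defines the *reference law*.

Call numbers $k_0,\dots,k_m\ge1$ *admissible* if the following holds with probability $1-o(1)$ under this law. For every $j$, every item $c$ of level at least $j$ and every point of $[0,1)$, at most $k_j$ neighbors of $c$ have level $j$ and a zone containing that point.

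**Lemma 3.** *Let $N_0=1$ and $N_j=\prod_{i=1}^j5(2ds_i+C\log n)$. The numbers*
$$k_j=C(pN_j+\log n)\quad(j<m),\qquad k_m=C(ds_m+\log n)$$
*are admissible. If $5pN_j\le n^{-\eta/2}$ for all $j<m$, one may instead take $k_j=\lceil6/\eta\rceil$ for $j<m$.*

Put $\beta=4\kappa$, $A=200\beta$ and $\lambda(k)=\min\{k,10\sqrt{k\log n}\}$. For convenience, set $s_{m+1}=s_m$.

**Proposition 1.** *Suppose that (8) holds and that some admissible numbers satisfy*
$$A\,\lambda(k_j)\,s_j^2\le s_{j+1}\qquad(0\le j\le m). \tag{10}$$
*Then there are a prior and an adversary that only reverses upsets such that every estimator has $\operatorname{err}(\hat r)\ge s_0/8$ with probability at least $1/2-o(1)$.*

It remains to choose the scales.

**Part (b).** Let $B=B(\kappa,\eta)$ be a large dyadic constant and set $s_j=8^{-2^j}/B$. Let $m$ be the least integer with $8^{2^m}\ge d\log n$. Then $8^{2^m}\le(d\log n)^2=n^{o(1)}$, so (8) holds and $m\le\log_2\log n$. It follows that
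$$5pN_j\le5p\,(Cd\log n)^m\le n^{-\eta+o(1)}.$$
By Lemma 3, we may take $k_j=\lceil6/\eta\rceil$ for $j<m$, and $k_m\le C\log n$. We have $s_{j+1}=Bs_j^2$ for $j<m$, and $s_m\le1/(B\log n)$. Thus (10) holds when $B$ is large, and Proposition 1 gives the bound $1/(64B)$.

**Part (a).** By part (b), we may assume that $d\ge\log^{10}n$. Since $n\ge d$, definition (2) gives $\varepsilon_*\ge d^{-1/6}$. Let $\varepsilon=\min\{\varepsilon_*,1/2\}$ and
$$a_j=\max\{\varepsilon^{2^j},d^{-1/3}\}.$$
Let $m$ be the least index with $a_m=d^{-1/3}$. Then $m\ge1$ and $2^m\le\log n$.

Let $s_j$ be the largest dyadic number not exceeding $a_j/(16^jB\log n)$, where $B=B(\kappa)$ is large. Then (8) holds, and $ds_m/\log n\to\infty$. For $j<m$, we obtain
$$pN_j\le p\prod_{i=1}^j(da_i)=\frac{d^{j+1}\varepsilon^{2^{j+1}-2}}{n}\le d^{-2/3}a_j^{-4}.$$
The last inequality is a restatement of $\varepsilon\le\varepsilon_{j+1}$. Therefore
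$$\lambda(k_j)\,a_j^2\le C\log n\cdot\max\{a_j^2,d^{-1/3}\}=C\,a_{j+1}\log n .$$
This gives (10) for $j<m$ when $B$ is large. For $j=m$, we have $\lambda(k_m)s_m\le C\sqrt{ds_m^3\log n}=o(1)$. Proposition 1 now applies, with $s_0\ge\varepsilon_*/(4B\log n)$. ∎

### B.1 Proof of Lemma 3

By the Chernoff bound, with probability $1-o(1)$ every item has at most $2ds_j+C\log n$ neighbors in every $j$-cell, for all $j$. This gives $k_m$.

On the same event, each $j$-cell contains at most $N_j$ items of level $j$, for every $j<m$. Indeed, for $j\ge1$, each such item is adjacent to an item of level $j-1$ whose zone contains the cell. By induction, there are at most $5N_{j-1}$ of those.

The items of level $j$ are determined by $z$ and the edges incident to lower levels. Given this information, the edges among items of level at least $j$ are still independent with probability $p$. When the cell counts above hold, each count in the definition of admissibility is therefore dominated by a binomial variable with mean at most $5pN_j$. The Chernoff bound and a union bound over items and cells prove the first claim. For the second, use the fact that a binomial variable with mean $\nu$ is at least $k$ with probability at most $\nu^k$. ∎

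### B.2 Proof of Proposition 1

The following lemma, proved in Section B.3, turns biased outcomes into fair coins by slightly moving one item.

**Lemma 4** (Transport). *Let $\Omega\subseteq[0,1)$ be a finite union of intervals, of positive length. For $i=1,\dots,q$, with $q\le n$, let $\sigma_i\in\{s,s'\}$ and $u_i\in\mathbb R$. Let $K_i\subseteq\Omega$ be an interval of length at most $5\sigma_i$. Suppose that $K_i$ contains disjoint intervals $J_i$ and $B_i$, where $|B_i|=\sigma_i$ and $J_i$ may be empty.*

*Assume that each point lies in at most $k\ge1$ of the $K_i$ with $\sigma_i=s$, and in at most $k'\ge1$ of those with $\sigma_i=s'$. Assume also that $A\lambda(k)s\le1$ and $A\lambda(k')s'\le1$.*

*Let $u$ be uniform on $\Omega$. Given $u$, draw independent signs $v_i$ with means $\beta\sigma_i\operatorname{sign}(u-u_i)$, for those $i$ with $u\in J_i$. Then $(u,v)$ can be coupled with a uniform point $(z,y)$ of $\Omega\times\{\pm1\}^q$ so that, with probability at least $1-n^{-10}$,*
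$$|u-z|\le16\beta\big(\lambda(k)s^2+\lambda(k')s'^2\big)\qquad\text{and}\qquad y_i=v_i\ \text{ whenever }u\in J_i .$$

**The prior.** Let $u_1=1/2\pm s_0/4$, with a fair sign. Let $u_2,\dots,u_n$ be independent and uniform on $[0,1)$, and let $r$ order these *true positions*. Generate the outcomes from independent uniform variables $U_e\in[0,1]$, so that edge $e$ is an upset exactly when $U_e\le(1-|\mu_e|)/2$.

The adversary may use the positions and the variables $U_e$, because it can sample them from their conditional law given $(r,\mathcal G,Y^0)$.

**The adversary.** It sets $z_1=1/2$ and constructs apparent positions level by level. Suppose that all levels below $j$ have been processed. For an unassigned item $c$, let $F_c$ be $[0,1)$ with the zones of its neighbors of level at most $j-2$ removed. If $j<m$, let $\Omega_c$ be the part of $F_c$ covered by zones of its neighbors of level $j-1$. If $j=m$, let $\Omega_c=F_c$. Assign level $j$ to the items with $u_c\in\Omega_c$, and process them in order of label.

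To process $c$, consider its earlier neighbors $i$ whose zones meet $\Omega_c$. They have level $j-1$ or $j$. Let $K_i$ and $J_i$ be the intersections of the zone and the core of $i$ with $\Omega_c$.

If $i$ has level $j-1$, then $K_i$ is its zone intersected with $F_c$. If $i$ has level $j$, note that $\Omega_c$ is a union of $(j-1)$-cells. In both cases, the zone is intersected with a union of aligned dyadic intervals of length at least $8\sigma_i$. Hence $K_i$ is an interval containing an end cell of the zone. Take that cell as $B_i$.

For $u_c\in J_i$, define
$$v_i=\begin{cases}-\operatorname{sign}(u_c-u_i),&\text{if }U_{ci}\le(1-\beta\sigma_i)/2,\\ \operatorname{sign}(u_c-u_i),&\text{otherwise.}\end{cases}$$
Condition on $\mathcal G$, on the levels assigned so far, and on everything used to process earlier items. The unprocessed positions are then independent and uniform on their remaining allowed sets. The variables $U_e$ on their edges have not been examined. In particular, $(u_c,v)$ has the law in Lemma 4.

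Use that lemma, with $(s,s',k,k')=(s_{j-1},s_j,k_{j-1},k_j)$, to draw $z_c$ and the signs $y_{ci}$ given $(u_c,v)$. Its numerical hypotheses follow from (10). If its covering hypothesis fails, draw them independently and uniformly instead. Use fresh fair signs for all other earlier neighbors.

Finally, the adversary outputs the matrix $Y^*$ of (9) if this can be done by reversing upsets. Otherwise it changes nothing.

**The law of $Y^*$.** Given the past, each $z_c$ is exactly uniform on $\Omega_c$, and its signs are independent and fair. Each unassigned item enters level $j$ independently with probability $|\Omega_c|/|F_c|$. These are also the transition probabilities when the reference model is explored level by level. Thus $(\mathcal G,z,y)$ has the reference law for either value of $u_1$.

By admissibility and a union bound, all the couplings succeed with probability $1-o(1)$. In that case, (10) gives $|u_c-z_c|\le32\beta\sigma_c/A\le\sigma_c/4$ for $c\ne1$. We also have $|u_1-z_1|=\sigma_1/4$.

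**Only upsets are reversed.** With probability $1-o(1)$, every $j$-cell contains at most $2ns_j$ true positions, for all $j$. Assume this, and assume that all the couplings succeed. Consider an edge in which $i$ precedes $c$, so that $\sigma_c\le\sigma_i$.

If $|z_c-z_i|>\sigma_i/2$, then the true and apparent orders agree. Hence $Y^*_{ci}$ is not an upset.

Otherwise, $|u_c-z_i|\le3\sigma_i/4$, so $u_c\in J_i$ and $Y^*_{ci}=v_i$. Moreover, $|u_c-u_i|\le\sigma_i$. This gives $|r_c-r_i|\le4n\sigma_i$, and hence $|\mu_{ci}|\le\beta\sigma_i$. If $Y^*_{ci}$ is an upset, then
$$U_{ci}\le(1-\beta\sigma_i)/2\le(1-|\mu_{ci}|)/2,$$
so $Y^0_{ci}$ was already an upset.

Thus the observed data equal $Y^*$ with probability $1-o(1)$, and $Y^*$ is independent of $u_1$. On the other hand, $r_1/n=u_1+o(s_0)$ with probability $1-o(1)$. Every estimator therefore misplaces item 1 by at least $ns_0/8$ with probability at least $1/2-o(1)$. ∎

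### B.3 Proof of Lemma 4

Let $y$ be uniform on $\{\pm1\}^q$. Define the following functions of $u$:
$$g_i(u)=\beta\sigma_i\operatorname{sign}(u-u_i)\mathbf 1_{J_i}(u),\qquad M_i=\prod_{l\le i}(1+y_lg_l),$$
$$h_i=g_iM_{i-1}-\frac{\mathbf 1_{B_i}}{\sigma_i}\int g_iM_{i-1},\qquad \Lambda=1+\sum_iy_ih_i,\qquad \Phi(u)=\sum_iy_i\int_{-\infty}^uh_i .$$
The function $h_i$ depends only on $y_1,\dots,y_{i-1}$. It is supported on $K_i$ and has integral zero.

**The signed density $\Lambda$ has the required marginal.** Telescoping gives $M_q=1+\sum_iy_ig_iM_{i-1}$. Thus $\Lambda-M_q$ is a sum of terms, the $i$th of which is odd in $y_i$ and supported on $B_i$. Fix $u$ and average over the coordinates $y_i$ with $u\notin J_i$. All these terms vanish, because $B_i\cap J_i=\emptyset$. What remains is $\prod_{i:u\in J_i}(1+y_ig_i(u))$. This is the density of $(u,v)$ relative to a uniform position and fair signs.

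**The density is close to one.** Consider a sum of at most $k$ martingale differences, each bounded by $b$. By Azuma's inequality and the trivial bound, it exceeds $b\lambda(k)$ in absolute value with probability at most $2n^{-50}$. We apply this separately to the two scales. All the functions above are piecewise constant or piecewise linear, with $O(n)$ fixed breakpoints. A union bound therefore makes the estimates uniform in $u$.

First, $\log M_i\le\sum_{l\le i}y_lg_l$, so with high probability $M_i\le2$ for all $i$. Whenever $\sup M_{i-1}\le2$, we have
$$|h_i|\le8\beta\sigma_i\mathbf 1_{K_i},\qquad\left|\int_{-\infty}^uh_i\right|\le16\beta\sigma_i^2\,\mathbf 1_{K_i}(u).$$
Apply Azuma's inequality again, with $h_i$ replaced by zero when $\sup M_{i-1}>2$. Outside a set of *bad* $y$ of probability at most $n^{-40}$, we obtain
$$\Lambda\ge1/2\qquad\text{and}\qquad|\Phi|\le16\beta\big(\lambda(k)s^2+\lambda(k')s'^2\big)\quad\text{everywhere.}$$

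Next, $k\le\lambda(k)^2$ implies $\mathbb EM_i(u)^2=\prod_{l\le i}(1+g_l(u)^2)\le4$. Minkowski's inequality gives $\mathbb Eh_i(u)^2\le64\beta^2\sigma_i^2\mathbf 1_{K_i}(u)$. By orthogonality, $\mathbb E(\Lambda(u)-1)^2\le128\beta^2/A^2\le1$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\big[|\Lambda(u)-1|\,\mathbf 1\{y\text{ is bad}\}\big]\le n^{-20}. \tag{11}$$

**The coupling.** For good $y$, the map $u\mapsto u+\Phi(u)$ has derivative $\Lambda>0$ and fixes the endpoints of every component of $\Omega$. It therefore carries $\Lambda(u)\,du$ to Lebesgue measure on $\Omega$.

Draw $z$ uniformly from $\Omega$, independently of $y$. Let $\tilde u$ be its preimage under this map if $y$ is good, and let $\tilde u=z$ otherwise. By (11) and the marginal computed above, the law of $\big(\tilde u,(y_i)_{i:\tilde u\in J_i}\big)$ is within $n^{-20}$ of the law of $(u,v)$ in total variation. A maximal coupling completes the proof. ∎

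## C Proof of Theorem 3

We first compare $b_t$ with $\varepsilon_*$. For fixed $j\ge1$, the sequence $f(l)=(\varepsilon_l/b_j)^{3\cdot2^l-2}$ satisfies $f(l+1)/f(l)=d^{2^{l-j}-1}$. It is therefore minimized at $l=j$, so $\varepsilon_j\ge b_j$ implies $\varepsilon_*\ge b_j$.

If $t\ge2$, take $j=t-1$ to obtain $\varepsilon_*\ge b_t^2$. If $t=1$, use the inequality $\varepsilon_1\ge b_1$, which always holds. If $\varepsilon_t=b_t$, take $j=t$ to obtain $\varepsilon_*=b_t$. This proves the last sentence of the theorem.

We may assume that $2L^3b_t\le1$, since the error bound is otherwise trivial. Let $E=Y^0-p\mu$, and let $e(P,U)$ count the ordered adjacent pairs in $P\times U$. By Bernstein's inequality and union bounds, the following hold with probability at least $1-n^{-5}$.

1. For all $V$ with $p|V|\ge1$ and all $a,a'\in\{\pm1\}^V$, we have $a^{\mathrm T}E_Va'\le L\sqrt{p|V|^3}$.
2. For all $P$ and $U$, we have $e(P,U)\le L(p|P||U|+|P|+|U|)$.
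3. For every $i$ and every set $W$ of consecutively ranked items, $|\sum_{j\in W}E_{ij}|\le L(\sqrt{p|W|}+1)$ and $e(\{i\},W)\le L(p|W|+1)$.

The algorithm approximates the sets $T_k=\{i:r_i>k\}$, for $0\le k\le n$. Call a family $(S_k)$ *$(\delta,h)$-accurate* if there are sets $U_k$ with
$$S_k\triangle T_k\subseteq\{i:|r_i-k|\le n\delta\}\cup U_k,\qquad|U_k|\le h\le n\delta .$$

**Initialization.** Let $\|X\|_{\mathrm f}$ be the least value of $\max_i\|a_i\|_2\max_j\|a'_j\|_2$ over factorizations $X_{ij}=\langle a_i,a'_j\rangle$. This norm is semidefinite representable. Grothendieck's inequality (see [14]) states that
$$\langle D,X\rangle\le2\|X\|_{\mathrm f}\max_{a,a'\in\{\pm1\}^V}a^{\mathrm T}Da'$$
for all real matrices $D$ and $X$ indexed by $V$.

Let $V$ be any set of size $N>N_*:=L^3nd^{-1/3}$, and let $X^*_{ij}=\operatorname{sign}(r_i-r_j)$ on $V$. Recursive bisection writes $X^*$ as a sum of $\lceil\log_2N\rceil$ block matrices of norm at most one. Hence $X^*$ is feasible for the program
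$$\max\ \langle Y_V,X\rangle\quad\text{subject to}\quad X=-X^{\mathrm T},\quad|X_{ij}|\le1,\quad\|X\|_{\mathrm f}\le3\log n .$$
Let $X$ be feasible and optimal up to additive error one. By (1), $\langle Y_V-Y^0_V,X^*-X\rangle\ge0$. Property 1 then gives
$$p\sum_{i,j\in V}|\mu_{ij}|\,|X_{ij}-X^*_{ij}|\le\langle E_V,X-X^*\rangle+1\le13L\log n\sqrt{pN^3}. \tag{12}$$

Estimate the rank of $i$ within $V$ by $\hat\rho_i=(N+1+\sum_jX_{ij})/2$. Call $i$ *inaccurate* if this estimate is wrong by more than $N/16$. In that case, $\sum_j|X_{ij}-X^*_{ij}|>N/8$. Items within rank distance $N/64$ account for at most $N/16$ of this sum. So $i$ contributes at least $\gamma pN^2/(1024n)$ to (12), and at most $L^2n/\sqrt{pN}$ items are inaccurate.

For each $k$, maintain a partition $(\mathrm{Lo},V,\mathrm{Hi})$ of the items, starting with $V=[n]$. While $N=|V|>N_*$, solve the program and update all items simultaneously:

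- Move $i$ to $\mathrm{Hi}$ if $|\mathrm{Lo}|+\hat\rho_i>k+N/8$.
- Move $i$ to $\mathrm{Lo}$ if $|\mathrm{Lo}|+\hat\rho_i<k-N/8$.

At most $3N/8+1+L^2n/\sqrt{pN}\le N/2$ items remain in $V$. Summing a geometric series, the number of inaccurate items in all rounds so far is at most $4L^2n/\sqrt{pN}\le N/16$.

The quantity $k-|\mathrm{Lo}|$ differs from $|V\setminus T_k|$ by at most the number of earlier wrong moves. By induction, only inaccurate items are moved to the wrong side. At termination, $S_k=\mathrm{Hi}$ differs from $T_k$ in at most $2N_*$ items. The resulting family is $(\delta_0,n\delta_0)$-accurate, where $\delta_0=2L^3b_0$.

**Refinement.** Suppose that $(S_k)$ is $(\delta,h)$-accurate, with $d^{-1/3}\le\delta\le1$. Put $w=\lceil nL\sqrt\delta\rceil$. Set $S'_k=\emptyset$ for $k>n-w$, and otherwise set
$$S'_k=\Big\{i:\sum_{j\in S_k\setminus S_{k+w}}Y_{ij}>0\Big\}.$$

Let $k\le n-w$ and $|r_i-k|>3w$. By (1) and property 3, the sum of $Y_{ij}$ over the true window $T_k\setminus T_{k+w}$ has the correct sign and magnitude at least $\gamma L^2d\delta$. Items within $n\delta$ of the two endpoints change this sum by at most $8Ld\delta$.

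Therefore $i$ is misclassified only if it has at least $\gamma L^2d\delta/2$ neighbors in $U_k\cup U_{k+w}$. By property 2, the set $P$ of such items satisfies
$$|P|\,\gamma L^2d\delta/2\le L\,(2d\delta|P|+|P|+2h).$$
This gives $|P|\le h/(2d\delta)$. The new family is thus $\big(6L\sqrt\delta,\ h/(2d\delta)\big)$-accurate.

**Termination.** Apply the refinement $t=O(\log n)$ times. By induction, the tolerances satisfy $b_j\le\delta_j\le2L^3b_j$. The final number of exceptions is at most
$$\frac{n\delta_0}{(2d)^t\,\delta_0\cdots\delta_{t-1}}\le\frac{n}{2d^t\,b_1\cdots b_{t-1}}=\frac{nb_t^2}{2d^{\,t-1/3}}\le\frac12,$$
where the last inequality is equivalent to $\varepsilon_t\le b_t$. Hence there are no exceptions.

The count $|\{0\le k<n:i\in S_k\}|$ is then within $3n\delta_t$ of $r_i$, for every $i$. Sorting these counts gives $\operatorname{err}(\hat r)\le6\delta_t\le12L^3b_t$. ∎
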